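# Limits of simultaneous approximation by spherical neural networks with typical activation functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** With any smooth non-polynomial activation function, spherical neural networks (SNNs) approximate Sobolev functions as fast as spherical polynomials (SPs) with a comparable number of parameters. With a specially built activation function they are faster by a power. We determine how common such a gain is and what it costs. Start from any activation function in a class containing the logistic function, softplus, GELU, SiLU and Mish, and add an arbitrarily small random analytic perturbation. Almost surely, networks of any fixed depth, with unrestricted real weights, improve on SPs by at most a logarithmic factor. This holds for the target function and for its Laplace–Beltrami derivatives. For every activation function in the class, a gain of a power requires doubly exponential weights, and this threshold is sharp. Exceptional activation functions exist even among entire functions used with bounded inner weights and thresholds.

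**Keywords:** Spherical neural networks; Simultaneous approximation; Lower bounds; Activation functions; Prevalence

## 1. Introduction

Measurements of the gravity field, the atmosphere and the sky are indexed by points of a sphere, and their processing calls for efficient approximants on the unit sphere $\mathbf S^d\subset\mathbf R^{d+1}$. The benchmark is the spherical polynomial (SP). With $M$ coefficients, SPs approximate functions of smoothness $r$ at the rate $M^{-r/d}$ [5]. Shifts of a suitable spherical basis function reach the same rate [21].

A spherical neural network (SNN) has the form

$$\sum_{j=1}^M a_j\sigma(\langle w_j,x\rangle+b_j),\qquad a_j,b_j\in\mathbf R,\quad w_j\in\mathbf R^{d+1}.\tag{1.1}$$

Following the Euclidean work of Maiorov [16] and of Maiorov and Pinkus [18], Lin, Cao and Xu [14] constructed an activation function $\sigma$ for which (1.1) has the better rate $M^{-r/(d-1)}$. They called this the essential rate. Lin and Cao [13] pointed out that the construction does not tell us which activation functions have this property. They proved that every smooth non-polynomial $\sigma$ is at least as good as SPs, also for Laplace–Beltrami derivatives.

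The gap between the two exponents is hard to close because the weights are arbitrary real numbers. A single weight can store unlimited information, and large outer weights can magnify arbitrarily fine features of $\sigma$. Existing lower bounds with the exponent $r/d$ therefore restrict the weights, require them to depend continuously on the target, or use an algebraic identity of one particular $\sigma$.

We show that $r/d$ is the true exponent for almost every activation function, with none of these assumptions. The lower bound also holds for networks with several hidden layers. We then determine the size of the weights that an exceptional activation function needs in order to do better.

The main idea is a backward error analysis. On finitely many inputs, a network with activation $\sigma$ agrees exactly with a network whose activation is a nearby piecewise rational function, however large the weights are. That function depends on the weights. For a random $\sigma$, however, this dependence creates no new sign patterns.

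Section 2 contains the definitions and two known lemmas. Section 3 states the results and compares them with earlier work. Section 4 gives the proofs.

## 2. Spherical harmonics and activation functions

Let $d\ge2$. The norms $\|\cdot\|_p$ refer to the rotation invariant probability measure $\mu$ on $\mathbf S^d$. We write $\mathbf H_l^d$ for the spherical harmonics of degree $l$ and put $\Pi_n^d=\bigoplus_{l\le n}\mathbf H_l^d$. The dimension $D_l^d$ of $\mathbf H_l^d$ is nondecreasing in $l$ and has order $(l+1)^{d-1}$. The reproducing kernel of $\mathbf H_l^d$ is $D_l^dP_l(\langle x,y\rangle)$, where $|P_l|\le P_l(1)=1$ on $[-1,1]$.

The Laplace–Beltrami operator $\Delta=\sum_{i<j}(x_i\partial_j-x_j\partial_i)^2$ acts on $\mathbf H_l^d$ as multiplication by $-l(l+d-1)$. For $y\in\mathbf S^d$,

$$\Delta_x h(\langle y,x\rangle)=(1-t^2)h''(t)-d\,t\,h'(t),\qquad t=\langle y,x\rangle.\tag{2.1}$$

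For $r>0$, let $U_p^r=\{f:\|(I-\Delta)^{r/2}f\|_p\le1\}$. Throughout, $k\ge0$ is an integer. Jackson's theorem and Nikolskii's inequality [5] give, for $f\in U_p^r$, a polynomial $P\in\Pi_n^d$ with

$$\|P\|_\infty\le Cn^d,\qquad \|\Delta^k(f-P)\|_p\le Cn^{2k-r}\quad(2k<r).\tag{2.2}$$

For a set $\mathcal G$ of smooth functions, put

$$\operatorname{dist}_k(U_p^r,\mathcal G)_q=\sup_{f\in U_p^r}\ \inf_{g\in\mathcal G}\|\Delta^kf-\Delta^kg\|_q .$$

Positive constants $c,C$ may change from line to line. They may depend on $d,k,r$ and on the data defining the activation function. They depend on the depth only where we say so.

For $W\ge2$, let $\mathcal N_{W,L}(\sigma)$ consist of the networks

$$g=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1 .$$

Here $\sigma$ acts coordinatewise, the $L$ hidden layers have width $W$, and the affine maps $A_l$ have at most $W$ nonzero coefficients in total. If these coefficients are bounded by $B$ in absolute value, we write $\mathcal N_{W,L}(\sigma,B)$. The corresponding sets of SNNs (1.1) are $\Phi_M(\sigma)$ and $\Phi_M(\sigma,B)$. They are contained in the former sets with $L=1$ and $W=(d+3)M$.

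Let $\theta$ be the vector of coefficients, and let $z_u(x)$ be the argument of $\sigma$ at the hidden neuron $u$. By the chain rule,

$$\Delta^kg(x)=G_x\Big(\theta,\big(\sigma^{(j)}(z_u(x))\big)_{u,\ 0\le j\le2k}\Big),\tag{2.3}$$

where $G_x$ is a polynomial of degree at most $CL$ that does not depend on $\sigma$. For fixed $L$, the absolute values of its coefficients sum to at most $W^C$.

**Definition.** A function $\sigma\in C^\infty(\mathbf R)$ is *admissible* if there are an integer $\kappa\ge0$ and a number $\gamma>0$ such that each of the three functions

$$F(u)=\sigma(u)\quad(|u|\le1),\qquad F(u)=u^\kappa\sigma(\pm1/u)\quad(0<u\le1)$$

satisfies

$$\sup|F^{(j)}|\le(j+2)^{\gamma(j+1)},\qquad j=0,1,\dots.\tag{2.4}$$

This is Gevrey regularity up to $\pm\infty$, with polynomial growth allowed. Sums and products of admissible functions are admissible, and so is $\arctan$.

A convenient sufficient condition is that $\sigma$ be holomorphic in a strip $|\operatorname{Im}z|<a$ and that, for some polynomials $p_\pm$,

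$$|\sigma(z)-p_\pm(z)|\le Ce^{-a|\operatorname{Re}z|}\qquad(\pm\operatorname{Re}z\ge0)\tag{2.5}$$

in that strip. Indeed, Cauchy's estimate on the disc of radius $cu^2$ about $u$ bounds the $j$th derivative of $(\sigma-p_\pm)(\pm1/u)$ by

$$Cj!\,(cu^2)^{-j}e^{-a/u}\le C^{j+1}j!\,(2j)!.$$

Thus the logistic function, $\tanh$, erf, the Gaussian, softplus, GELU, SiLU and Mish are admissible.

To give a meaning to "almost every", set

$$\phi_1=1,\qquad \phi_{2m}(t)=\cos(2m\arctan t),\qquad \phi_{2m+1}(t)=\sin(2m\arctan t).$$

The function $\phi_m$ is rational, with denominator $(1+t^2)^{\lfloor m/2\rfloor}$. Fix $\delta>0$, let the $\xi_m$ be independent and uniformly distributed on $[-\delta2^{-m},\delta2^{-m}]$, and put

$$\sigma_\xi=\sigma+\sum_{m\ge1}\xi_m\phi_m .\tag{2.6}$$

We have $|\phi_m|\le(3/2)^m$ in a fixed complex neighbourhood of $[-1,1]$, and $\phi_m(\pm1/u)$ equals $\phi_m(u)$ up to sign. The perturbation is therefore real analytic, and it is bounded by $\delta$ on $\mathbf R$. If $\sigma$ is admissible, then all $\sigma_\xi$ are admissible with common $\kappa$ and $\gamma$. Requiring a property to hold for every $\sigma$ and almost every $\xi$ follows the notion of prevalence in [10].

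We use two known results.

**Lemma 1** ([14]; [13, Lemma 1]). *Every $P\in\Pi_n^d$ is a sum of $D_n^d$ functions $h(\langle y,\cdot\rangle)$, where $y\in\mathbf S^d$ and $h$ is a univariate polynomial of degree at most $n$.*

**Lemma 2** (a consequence of [3]). *Consider at most $Q$ real polynomials of degree at most $Q$ in $v\ge1$ variables, and partition $\mathbf R^v$ according to their signs in $\{-1,0,1\}$. The parts have at most $(10Q^2)^v$ connected components in total.*

## 3. Simultaneous approximation capability of typical networks

The first theorem is the main result. The second applies to every admissible activation function, and the third shows that the second is sharp. The fourth shows that exceptions to the first persist under strong regularity assumptions.

**Theorem 1.** *Let $\sigma$ be admissible, $\delta>0$ and $r>2k$. For almost every $\xi$ there is $c>0$ such that*

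$$\operatorname{dist}_k\big(U_p^r,\mathcal N_{W,L}(\sigma_\xi)\big)_q\ge c\,(WL^2\log W)^{-(r-2k)/d}\tag{3.1}$$

*for all $W\ge2$, $1\le L\le W$ and $1\le p,q\le\infty$.*

**Theorem 2.** *Let $\sigma$ be admissible, $r>2k$ and $L\ge1$. There is $c>0$, depending also on $L$, such that*

$$\operatorname{dist}_k\big(U_p^r,\mathcal N_{W,L}(\sigma,B)\big)_q\ge c\,\big(W(\log W+\log\log B)\big)^{-(r-2k)/d}\tag{3.2}$$

*for all $W\ge2$, $B\ge3$ and $1\le p,q\le\infty$.*

**Theorem 3.** *There is an admissible, real analytic, bounded and strictly increasing function $\sigma_*$, depending only on $d$, such that for $r>2k$, $M\ge2$ and $\log\log B\ge50\log M$,*

$$\operatorname{dist}_k\big(U_2^r,\Phi_M(\sigma_*,B)\big)_2\le C(M\log\log B)^{-(r-2k)/d}+CM^{-(r-2k)/(d-1)}.\tag{3.3}$$

**Theorem 4.** *There is a real entire function $\sigma_\circ$ with the following property. For every $n\ge1$ and $P\in\Pi_n^d$, some SNN $g$ with activation $\sigma_\circ$, at most $Cn^{d-1}$ neurons and $|w_j|+|b_j|\le1$ satisfies*

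$$\max_{0\le k\le n}\|\Delta^k(P-g)\|_\infty\le2^{-n}\|P\|_\infty.\tag{3.4}$$

*Such functions $\sigma_\circ$ are dense in $C[-1,1]$.*

Almost surely $\sigma_\xi$ is not a polynomial on $[-1,1]$. Hence Theorem 1, the construction of [13] and (2.2) give, for $q\le p$,

$$c\,(M\log M)^{-(r-2k)/d}\le\operatorname{dist}_k\big(U_p^r,\Phi_M(\sigma_\xi)\big)_q\le CM^{-(r-2k)/d}.$$

The exponent obtained by Lin and Cao is thus exact for almost every activation function. By (3.1), no depth $L=W^{o(1)}$ improves it.

Theorem 2 gives the cost of an exception. At fixed depth, an error $O(W^{-(1+\alpha)(r-2k)/d})$ with $\alpha>0$ forces

$$B\ge\exp\exp(cW^\alpha)$$

for large $W$. The integer part of some weight then has at least $\exp(cW^\alpha)$ digits. Theorems 2 and 3 together give the exact order

$$\operatorname{dist}_k\big(U_2^r,\Phi_M(\sigma_*,B)\big)_2\asymp(M\log\log B)^{-(r-2k)/d}$$

in the range $50\log M\le\log\log B\le M^{1/(d-1)}$. The upper end of this range corresponds to the essential rate.

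We now compare these results with earlier work, which mostly concerns $k=0$ and Euclidean domains. The polynomial rate for smooth activations goes back to Mhaskar [20]. It is optimal when the weights depend continuously on the target [7]. Without that assumption, the bound valid for all activation functions has exponent $r/(d-1)$ for one hidden layer [9,14,16], and no such bound exists for two hidden layers [18].

The closest result to Theorem 1 is the bound $(M\log M)^{-r/d}$ of Maiorov and Meir [17] for one hidden layer with logistic or piecewise polynomial activation. Piecewise polynomial networks can also be treated at larger depth [2]. These arguments need exact algebraic structure, as do Yarotsky's constraints for networks with one transcendental layer [24]. For general Pfaffian networks, the VC-dimension estimate of Karpinski and Macintyre [12] has order $W^4$ and yields only the exponent $4r/d$. To our knowledge, (3.1) is the first lower bound with exponent $r/d$ for several hidden layers, a transcendental analytic activation and unrestricted weights.

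For bounded weights and Lipschitz activations, entropy arguments give lower bounds of the form $(W\log(WB))^{-r/d}$; see Petrova and Wojtaszczyk [22], and [1,19] for related restrictions. These bounds lose a power as soon as $B=\exp(W^\alpha)$. Weights of that size already arise in the difference quotient constructions of [13,20]. Theorem 2 replaces $\log B$ by $\log\log B$.

By (2.2), the networks of Theorem 4 attain the essential rate in every $L^p$. In [14,18] this rate comes from a fixed number of neurons being dense in $C[-1,1]$. That is impossible here, because networks of fixed size built from an analytic function on a compact interval have finite VC-dimension [15]. So neither analyticity nor o-minimality can replace the words "almost every" in Theorem 1.

Our proofs borrow several ideas. Counting sign patterns is due to Warren [23], and we refine partitions layer by layer as in [2]. Replacing a smooth activation by a spline under a weight bound appears in [6]. Interpolating perturbations were used to prove prevalence in dynamics [11], and neighbourhoods of algebraic sets are a standard tool of smoothed analysis [4]. Storing a list of profiles in an activation function is the device of [18]. The new step is Lemma 6, which transfers the algebraic count to a transcendental activation with no bound on the weights.

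Two questions remain open here. We do not decide whether the logarithm in (3.1) is necessary. Also, Theorem 1 does not say whether a prescribed function, such as softplus itself, is exceptional. For such a function we prove only Theorem 2.

## 4. Proofs

We write $\|F\|_{C^K}=\max_{j\le K}\sup|F^{(j)}|$. A *rational spline of size $D$* is a function on $\mathbf R$ with at most $D$ knots such that, on each closed interval they determine, it is a quotient of polynomials of degree at most $D$ with nonvanishing denominator.

**Lemma 3.** *Let $\sigma$ be admissible and let $K\ge2$ be an integer. There are a rational spline $S\in C^K(\mathbf R)$ of size at most $K^C$ and a $2\pi$-periodic function $\Psi\in C^K(\mathbf R)$ such that*

$$\sigma(t)-S(t)=\Psi(2\arctan t),\qquad\|\Psi\|_{C^K}\le e^{-K}.$$

*The constant $C$ depends only on $\kappa$ and $\gamma$.*

**Proof.** Put $R=K+\kappa+1$. Let $F$ be one of the three functions in (2.4), extended smoothly to its closed interval. Divide this interval into pieces of length $1/T$, where $T$ is a positive integer. On each piece, let $H$ be the polynomial of degree at most $2R-1$ that matches the derivatives of $F$ of order less than $R$ at both ends.

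The error $E=F-H$ has $2R$ zeros on each piece, counted with multiplicity. By Rolle's theorem, each $E^{(j)}$ with $j<2R$ vanishes somewhere on the piece. Since $E^{(2R)}=F^{(2R)}$, repeated integration gives

$$|E^{(j)}|\le\beta:=T^{-R}\sup|F^{(2R)}|\le T^{-K}K^{CK},\qquad j\le R.$$

Define $S=H$ on $[-1,1]$ and $S(\pm1/u)=u^{-\kappa}H(u)$ for $0<u\le1$, using the appropriate $H$ in each case.

In the two outer cases, $E\in C^{R-1}[0,1]$, the function $E^{(R-1)}$ has Lipschitz constant at most $\beta$, and all derivatives of order less than $R$ vanish at $0$. Thus $|E^{(j)}(u)|\le\beta u^{R-j}$ for $j<R$. Leibniz's rule gives

$$|(u^{-\kappa}E)^{(j)}|\le(R+1)^j\beta\,u^{R-\kappa-j},\qquad j\le K,$$

and the right side tends to zero as $u\to0$.

In terms of $\vartheta=2\arctan t$, the variable $u$ equals $\tan(\vartheta/2)$ on the middle arc and $\pm\cot(\vartheta/2)$ on the outer arcs. These maps are analytic on the closed arcs. By Faà di Bruno's formula, composition with them multiplies $C^K$ norms by at most $K^{CK}$.

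All derivatives of $\sigma-S$ in $\vartheta$ up to order $K$ vanish at the ends of the three arcs. The pieces therefore join to a periodic $C^K$ function $\Psi$ with $\|\Psi\|_{C^K}\le T^{-K}K^{CK}$. It suffices to take for $T$ a large fixed power of $K$. □

The next estimate does not depend on the spacing of the nodes.

**Lemma 4.** *Let $\Psi\in C^{\nu+2}(\mathbf R)$ be real and $2\pi$-periodic, and let $\vartheta_0,\dots,\vartheta_\nu\in(-\pi,\pi)$, with repetitions allowed. Some real trigonometric polynomial of degree at most $\nu$ interpolates $\Psi$ at these nodes in the sense of Hermite and has all coefficients bounded by $5\cdot3^\nu\|\Psi\|_{C^{\nu+2}}$.*

**Proof.** Assume $\|\Psi\|_{C^{\nu+2}}=1$. Then $\Psi(\vartheta)=\operatorname{Re}\sum_{m\ge0}c_me^{im\vartheta}$, with $|c_0|\le1$ and $|c_m|\le2m^{-\nu-2}$.

Let $R_m$ be the Hermite interpolant of $\zeta^m$ at the points $\zeta_j=e^{i\vartheta_j}$. The divided difference of $\zeta^m$ at $\zeta_0,\dots,\zeta_j$ is a sum of $\binom mj$ monomials of modulus one. By Newton's formula, for $m\ge1$ the moduli of the coefficients of $R_m$ sum to at most

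$$\sum_{j\le\nu}\binom mj2^j\le(3m)^\nu .$$

The Fourier series of $\Psi$ converges in $C^\nu$. Hence $\operatorname{Re}\sum_mc_mR_m(e^{i\vartheta})$ has the required properties. □

Fix $2\le W$, $1\le L\le W$ and points $X=(x_1,\dots,x_N)$ of $\mathbf S^d$. For an activation function $\tau\in C^{2k}(\mathbf R)$, put

$$\Sigma(\tau,X)=\big\{(\operatorname{sgn}\Delta^kg(x_i))_{i\le N}:g\in\mathcal N_{W,L}(\tau)\big\}.$$

The set of pairs $(\xi,X)$ for which a given vector lies in $\Sigma(\sigma_\xi,X)$ is a projection of a $\sigma$-compact set, and hence is Borel. The same holds for the set of $X$ when $\tau$ is fixed. This justifies the uses of Fubini's theorem below.

**Lemma 5.** *Let $S\in C^{2k}(\mathbf R)$ be a rational spline of size $D$, and let $J\le D$. For $a\in\mathbf R^J$, put $S_a=S+\sum_{m\le J}a_m\phi_m$.*

*(i) For every $a$, we have $\#\Sigma(S_a,X)\le(NWD)^{CL^2W}$.*

*(ii) For $\varepsilon\in\{-1,0,1\}^N$, the set $Z_\varepsilon=\{a:\varepsilon\in\Sigma(S_a,X)\}$ is semialgebraic. If $I$ is a product of closed intervals, possibly degenerate or unbounded, then $Z_\varepsilon\cap I$ has at most $(NWD)^{CL^2(W+J)}$ connected components.*

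**Proof.** There are at most $W^{CW}$ ways to choose the $W$ coefficients that may be nonzero. Fix one choice, so that $\theta\in\mathbf R^W$. Let $v$ be the number of nondegenerate sides of $I$. We partition $\mathbf R^W\times I$ in $L+1$ stages.

Before stage $l\le L$, the following holds on each cell. For every neuron $u$ of layer $l$ and every $i$, the number $z_u(x_i)$ is a quotient $P/R$ of polynomials in $(\theta,a)$ of degree at most $(CWD)^{l-1}$, with $R\ne0$ on the cell. This is clear for $l=1$.

At stage $l$, subdivide each cell by the signs of the polynomials $(P-tR)R$, where $t$ runs over the knots of $S$. There are at most $NWD$ of them. On each new cell, every $z_u(x_i)$ stays in one interval of $S$. Hence $S_a^{(j)}(z_u(x_i))$, for $j\le2k$, is a quotient of degree at most $CD(CWD)^{l-1}$ with nonvanishing denominator. Bringing $W$ such quotients to a common denominator gives the assertion for the next layer.

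After stage $L$, formula (2.3) expresses each $\Delta^kg(x_i)$ as a quotient of degree at most $(WD)^{CL}$. At the last stage, subdivide by the signs of these $N$ quotients.

Take $Q=(NWD)^{CL}$ with $C$ large. It bounds all the degrees and the total number of polynomials defining any one cell, including those defining $I$. By Lemma 2, each stage multiplies the number of cells by at most $(10Q^2)^{W+v}$. Each final cell also has at most this many components.

Thus, over all choices of the nonzero coefficients, we obtain at most $(NWD)^{CL^2(W+v)}$ connected semialgebraic sets, on each of which the sign vector is constant. Taking $I=\{a\}$ proves (i). Projecting to the variable $a$ proves (ii). □

We can now pass from splines to the random activation function.

**Lemma 6.** *Let $\sigma$ be admissible. There are $C_0$ and $W_0$ such that, for all $W\ge W_0$, $L\le W$, $N\ge1$ and $X\in(\mathbf S^d)^N$,*

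$$\mathbb P\Big(\#\Sigma(\sigma_\xi,X)>(NW)^{C_0L^2W}\Big)\le e^{-W}.$$

**Proof.** Put

$$\nu=(2k+1)NLW-1,\qquad J=2\nu+1,\qquad K=(NW)^6,\qquad\eta=5\cdot3^\nu e^{-K}.$$

For large $W$ we have $K\ge J+2$. Condition on all $\xi_m$ with $m>J$, and apply Lemma 3 to $\sigma+\sum_{m>J}\xi_m\phi_m$. This gives a spline $S$ of size $D=K^C\ge J$ and a function $\Psi$, with $C$ independent of the conditioning. Neither $S$ nor $\Psi$ depends on the random vector $a=(\xi_1,\dots,\xi_J)$, and

$$\sigma_\xi(t)=S_a(t)+\Psi(2\arctan t).$$

*Step 1: exact replacement of the activation function.* Let $g\in\mathcal N_{W,L}(\sigma_\xi)$ have the sign vector $\varepsilon$. Apply Lemma 4 to $\Psi$ at the $NLW$ nodes $2\arctan z_u(x_i)$, each repeated $2k+1$ times. We obtain $e\in[-\eta,\eta]^J$ such that

$$S_{a+e}^{(j)}(z_u(x_i))=\sigma_\xi^{(j)}(z_u(x_i))\qquad\text{for all }u,\ i\text{ and }j\le2k.$$

Keep the coefficients of $g$ and replace its activation by $S_{a+e}$. By induction on the layers, none of the numbers $z_u(x_i)$ changes. By (2.3), none of the numbers $\Delta^kg(x_i)$ changes either. Hence $a+e\in Z_\varepsilon$, and we have shown that

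$$\varepsilon\in\Sigma(\sigma_\xi,X)\quad\Longrightarrow\quad a\in Z_\varepsilon+[-\eta,\eta]^J.\tag{4.1}$$

*Step 2: the enlargement has small probability.* Fix $\varepsilon$, and for $0\le j\le J$ put

$$Z^j=Z_\varepsilon+\big([-\eta,\eta]^j\times\{0\}^{J-j}\big).$$

Consider the line through a point $a^0$ parallel to the $j$th axis. Its intersection with $Z^{j-1}$ is the projection of $Z_\varepsilon\cap I$ to the $j$th coordinate, where

$$I=\prod_{m<j}[a_m^0-\eta,a_m^0+\eta]\times\mathbf R\times\prod_{m>j}\{a_m^0\}.$$

By Lemma 5(ii), this intersection consists of at most $H=(NWD)^{CL^2(W+J)}$ intervals. So the line meets $Z^j\setminus Z^{j-1}$ in a set of length at most $2\eta H$.

The coordinates of $a$ are independent, and $\xi_j$ has density at most $2^{j-1}/\delta$. Therefore

$$\mathbb P(a\in Z^J\setminus Z_\varepsilon)\le\sum_{j=1}^J\mathbb P(a\in Z^j\setminus Z^{j-1})\le2^{J+1}\eta H/\delta.$$

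*Step 3: conclusion.* Since $J\le CNW^2$, we have $\log H\le C(NW)^5$. Sum the last estimate over the $3^N$ sign vectors. For large $W$, the total is at most

$$\exp\big(C(NW)^5-(NW)^6\big)\le e^{-W}.$$

Outside this event, (4.1) gives $\Sigma(\sigma_\xi,X)\subset\Sigma(S_a,X)$, and Lemma 5(i) gives the required count. All estimates are uniform in the conditioning. □

The following standard argument turns such a count into a lower bound in $L^1$.

**Lemma 7.** *For every sufficiently large $N$, there are a set $Y\subset\mathbf S^d$ of positive measure and rotations $\rho_1,\dots,\rho_N$, depending only on $d,k,N$, with the following property. Put $X(y)=(\rho_1y,\dots,\rho_Ny)$. If $\#\Sigma(\tau,X(y))\le e^{N/16}$ on a subset of $Y$ of measure at least $\mu(Y)/2$, then*

$$\operatorname{dist}_k\big(U_\infty^r,\mathcal N_{W,L}(\tau)\big)_1\ge cN^{-(r-2k)/d},$$

*where $c$ depends only on $d,k,r$.*

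**Proof.** Let $n=CN^{1/d}$, with $C$ so large that the cap $\Omega=\{x:1-x_{d+1}\le n^{-2}\}$ has $N$ disjoint rotated copies $\rho_i\Omega$. Fix a nonzero $\psi\in C_c^\infty(0,1)$, and put $\psi_n(x)=\psi(s)$ with $s=n^2(1-x_{d+1})$. By (2.1), on functions of $s$,

$$n^{-2}\Delta=(2s-s^2n^{-2})\partial_s^2+d(1-sn^{-2})\partial_s.$$

Thus $\|\Delta^j\psi_n\|_\infty\le C_jn^{2j}$. Moreover, $n^{-2k}\Delta^k\psi_n$ converges uniformly in $s$ to $(2s\partial_s^2+d\partial_s)^k\psi$. This limit is not identically zero, by uniqueness for linear differential equations on $(0,1)$. After changing the sign of $\psi$ if necessary, we find $Y\subset\Omega$ with $\mu(Y)\ge c/N$ on which $\Delta^k\psi_n\ge cn^{2k}$.

For $\varepsilon\in\{-1,1\}^N$, put

$$f_\varepsilon(x)=c_1n^{-r}\sum_{i=1}^N\varepsilon_i\psi_n(\rho_i^{-1}x).$$

For an integer $j>r/2$, the moment inequality for semigroup generators [8, Section II.5] states that

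$$\|(I-\Delta)^{r/2}f\|_\infty\le C\|f\|_\infty^{1-r/(2j)}\|(I-\Delta)^jf\|_\infty^{r/(2j)}.$$

Since the supports are disjoint, $f_\varepsilon\in U_\infty^r$ when $c_1$ is small.

Choose $\varepsilon$ uniformly at random. By Hoeffding's inequality, it agrees with a fixed sign vector in more than $3N/4$ places with probability at most $e^{-N/8}$. For each $y$ as in the hypothesis, the probability that this happens for some member of $\Sigma(\tau,X(y))$ is at most $e^{-N/16}\le1/2$.

By Fubini's theorem, there are $\varepsilon$ and $Y'\subset Y$ with $\mu(Y')\ge\mu(Y)/4$ such that, for $y\in Y'$, every member of $\Sigma(\tau,X(y))$ differs from $\varepsilon$ in at least $N/4$ places. Every $g\in\mathcal N_{W,L}(\tau)$ then satisfies

$$\|\Delta^k(f_\varepsilon-g)\|_1\ge\int_{Y'}\sum_{i=1}^N|\Delta^k(f_\varepsilon-g)(\rho_iy)|\,d\mu(y)\ge cn^{2k-r}.\qquad\square$$

Since $\mu$ is a probability measure, it suffices to prove Theorems 1 and 2 for $p=\infty$ and $q=1$. Since the network classes increase with $W$, it also suffices to treat large $W$.

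**Proof of Theorem 1.** Let $N=\lceil AWL^2\log W\rceil$. Then $\log(NW)\le\log(2A)+5\log W$, so a large constant $A$ ensures that

$$(NW)^{C_0L^2W}\le e^{N/16}.$$

Apply Lemma 6 to $X(y)$ for each $y\in Y$. By Fubini's theorem and Markov's inequality, the hypothesis of Lemma 7 fails for $\tau=\sigma_\xi$ with probability at most $2e^{-W}$.

These probabilities are summable over all pairs $(W,L)$ with $L\le W$. By the Borel–Cantelli lemma, almost surely the hypothesis holds for all large $W$ and all $L\le W$. Lemma 7 now gives (3.1). □

**Proof of Theorem 2.** In this proof, constants may depend on $L$. Apply Lemma 3 to $\sigma$ with $K=\lceil\log^2(WB)\rceil$. The spline $S$ has size $D\le(W\log B)^C$. On $\mathbf R$ we have

$$|\sigma^{(j)}-S^{(j)}|\le Ce^{-K}\quad(j\le2k),\qquad|\sigma^{(j)}(t)|\le C(1+|t|)^\kappa\quad(j\le2k+1).$$

Given $g\in\mathcal N_{W,L}(\sigma,B)$, let $\tilde g$ have the same coefficients and the activation $S$. Induction on the layers, with the mean value theorem applied to $\sigma$, gives

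$$|z_u|+|\tilde z_u|\le(WB)^C,\qquad|z_u-\tilde z_u|\le(WB)^Ce^{-K}.$$

Hence $|\sigma^{(j)}(z_u)-S^{(j)}(\tilde z_u)|\le(WB)^Ce^{-K}$ for $j\le2k$. By (2.3),

$$\|\Delta^k(g-\tilde g)\|_\infty\le(WB)^{C-\log(WB)}.\tag{4.2}$$

Let $N=\lceil AW\log(W\log B)\rceil$. For a large constant $A$, Lemma 5(i) gives $\#\Sigma(S,X)\le e^{N/16}$ for every $X$. By Lemma 7,

$$\operatorname{dist}_k\big(U_\infty^r,\mathcal N_{W,L}(S)\big)_1\ge cN^{-(r-2k)/d}.$$

The right side is at least $(WB)^{-C}$. For large $W$, uniformly in $B$, the error (4.2) is less than half of it. This proves (3.2). □

**Proof of Theorem 3.** We first construct small dictionaries of profiles and then store them in one activation function.

*Step 1: dictionaries.* Put $e_l=(D_l^d)^{1/2}P_l$. For each $y\in\mathbf S^d$, the functions $e_l(\langle y,\cdot\rangle)$ are orthonormal. Given $n,m\ge1$, split $\{0,\dots,n\}$ into $\lceil(n+1)/m\rceil$ groups of at most $m$ indices. For each group, choose a $1/2$-net with at most $5^m$ points in the unit sphere of the span of the corresponding $e_l$. Let $\mathcal D_{n,m}$ be the union of these nets.

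Let $R\in\Pi_n^d$ have harmonic components $R_l$. Its inner product with $e_l(\langle y,\cdot\rangle)$ is $R_l(y)(D_l^d)^{-1/2}$, and

$$\int\sum_{l\le n}\frac{R_l(y)^2}{D_l^d}\,d\mu(y)\ge\frac{\|R\|_2^2}{D_n^d}.$$

Choose in turn a suitable $y$, a group and a point of its net. This gives $h\in\mathcal D_{n,m}$ with

$$\Big(\int R(x)h(\langle y,x\rangle)\,d\mu(x)\Big)^2\ge\frac{\|R\|_2^2}{\Gamma_n},\qquad\Gamma_n=4D_n^d\Big\lceil\frac{n+1}m\Big\rceil.$$

Subtracting the projection onto $h(\langle y,\cdot\rangle)$ keeps $R$ in $\Pi_n^d$ and multiplies $\|R\|_2^2$ by at most $1-1/\Gamma_n$. Thus $C\Gamma_n$ greedy steps reduce the norm by the factor $2^{-r-1}$.

Let $f\in U_2^r$, and let $f_\nu$ be its orthogonal projection onto $\Pi_\nu^d$, so that $\|f-f_\nu\|_2\le\nu^{-r}$. Start with $G_1=0$. If $G_\nu\in\Pi_\nu^d$ satisfies $\|f_\nu-G_\nu\|_2\le\nu^{-r}$, apply the greedy steps to $f_{2\nu}-G_\nu$. This produces $G_{2\nu}$ with the same property at level $2\nu$.

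For $n$ a power of two, it follows that

$$\|\Delta^k(f-G_n)\|_2\le Cn^{2k-r}.\tag{4.3}$$

The function $G_n$ is a combination of at most $C_1(n^d/m+n^{d-1})$ ridge functions, where we may take $C_1\ge1$. Their profiles lie in $\bigcup_{\nu\le n}\mathcal D_{\nu,m}$, and their coefficients are bounded by $2$.

*Step 2: the activation function.* Form a sequence $h_1,h_2,\dots$ from consecutive blocks numbered $T=2,3,\dots$. Block $T$ lists all members of all $\mathcal D_{n,m}$ with $n2^m\le T$. It has at most $T^6$ entries, so its indices satisfy $T-1\le j\le T^7$.

We have $\deg h_j\le j$ and $|h_j|\le Cj^{d/2}$ on $[-1,1]$. Bernstein's growth inequality gives $|h_j(z)|\le Cj^{d/2}(1+2|z|)^j$ for complex $z$. Define

$$u_j(z)=e^{-j^3}e^{-(z-j^3)^2}h_j\big(2^j(z-j^3)\big),\qquad U(z)=\sum_{j\ge1}\big(u_j(z)+u_j(-z)\big).$$

Let $|\operatorname{Im}z|\le1$ and $s=\operatorname{Re}z-j^3$. Since $(1+|s|)^j\le e^{(j^2+s^2)/2}$,

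$$|u_j(z)|\le\exp(-j^3+Cj^2-s^2/2).\tag{4.4}$$

Hence $U$ is holomorphic in $|\operatorname{Im}z|<1$ and satisfies $|U(z)|\le Ce^{-|\operatorname{Re}z|/2}$ there. By (2.5) and Cauchy's estimate, the function

$$\sigma_*(t)=\arctan t+\lambda U(t)$$

is admissible, analytic, bounded and strictly increasing for small $\lambda>0$. Also $\sigma_*(t)+\sigma_*(-t)=2\lambda U(t)$.

On the disc $|z-j^3|\le1$, every term of $U$ other than $u_j(z)$ has $|s|\ge j^2$ in (4.4). These terms therefore sum to $O(e^{-j^4/2})$. For the remaining term,

$$e^{j^3}u_j(j^3+2^{-j}t)=e^{-4^{-j}t^2}h_j(t).$$

Cauchy's estimate and Markov's polynomial inequality now give

$$\big\|e^{j^3}U(j^3+2^{-j}\,\cdot\,)-h_j\big\|_{C^{2k}[-1,1]}\le C2^{-j}.\tag{4.5}$$

*Step 3: the network.* We may assume that $M$ is large. Put $\beta=\log\log B$ and $m=\lfloor\beta/50\rfloor$. Let $n$ be the largest power of two with $2C_1(n^d/m+n^{d-1})\le M$. Then

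$$c\min\{(M\beta)^{1/d},M^{1/(d-1)}\}\le n\le M.$$

All profiles of $G_n$ occur in the block $T=n2^m$, and $T\le e^{\beta/25}$. Replace each term of $G_n$ by two neurons, using (4.5) with an index $j$ from this block.

Since $j\ge n$, formula (2.1) shows that the additional error in (4.3) is at most $Cn^d2^{-n}$. Since $j^3\le T^{21}\le e^{21\beta/25}$, all parameters are bounded by $C\exp(e^{21\beta/25})\le B$. This proves (3.3). □

**Proof of Theorem 4.** We first recall the construction of [13,20]. If $\tau$ is real, entire and not a polynomial, there is $b\in(-1/2,1/2)$ at which no derivative of $\tau$ vanishes. As $\eta\to0$,

$$\eta^{-l}\sum_{i=0}^l(-1)^{l-i}\binom li\tau(i\eta t+b)\longrightarrow\tau^{(l)}(b)\,t^l\qquad\text{in }C^\infty[-1,1].$$

Together with Lemma 1, this gives:

(∗) Every member of $\Pi_s^d$ is a limit in $C^\infty(\mathbf S^d)$ of SNNs with activation $\tau$, with $(s+1)D_s^d$ neurons and with $|w_j|+|b_j|\le1$.

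Write $\|f\|_{(n)}=\max_{k\le n}\|\Delta^kf\|_\infty$. We construct

$$\sigma_\circ=Q_0+\sum_{i\ge1}\lambda_iQ_i,$$

where $Q_0$ is any real polynomial and $Q_i$ is a polynomial with $Q_i(-t)=(-1)^iQ_i(t)$ for $i\ge1$. Put $n_0=0$ and $s_i=\max(1,\deg Q_0,\dots,\deg Q_i)$.

At step $i\ge1$, choose $n_i>\max(n_{i-1},s_{i-1}^2)$. For each $1\le n\le n_i$, take a finite net of $\{P\in\Pi_n^d:\|P\|_\infty\le1\}$ with accuracy $2^{-n}/3$ in the norm $\|\cdot\|_{(n)}$. Decompose every net point by Lemma 1. This produces finitely many profiles $h$.

By (2.1), there is $\eta_i>0$ with the following property. If each profile changes by at most $2\eta_i$ in $C^{2n_i}[-1,1]$, then each of these decompositions changes by less than $2^{-n_i}/3$ in $\|\cdot\|_{(n_i)}$.

Assign disjoint intervals $[b_h-\ell_h,b_h+\ell_h]\subset(0,1)$ to the profiles. By Weierstrass's theorem in $C^{2n_i}$ and symmetrization, there is a polynomial $Q_i$ of the required parity with

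$$\|Q_i(b_h+\ell_h\,\cdot\,)-h\|_{C^{2n_i}[-1,1]}<\eta_i\qquad\text{for all }h.$$

Adding a small multiple of a high monomial, we may assume $\deg Q_i>s_{i-1}$.

Now choose $\lambda_1,\lambda_2,\dots>0$ successively, each small in terms of the earlier ones. We require that the series converge uniformly on compact subsets of $\mathbf C$, that the leading coefficient of no $\lambda_iQ_i$ be cancelled by later terms, and that

$$\sum_{l>i}\lambda_l\|Q_l\|_{C^{2n_i}[-1,1]}\le\eta_i\lambda_i\qquad(i\ge1).$$

Then $\sigma_\circ$ is entire and is not a polynomial. It can be made arbitrarily close to $Q_0$ on $[-1,1]$, which gives the density assertion.

For $n\le n_1$, the estimate (3.4) follows from (∗) with a bounded number of neurons. Otherwise $n_{i-1}<n\le n_i$ for some $i\ge2$. Parity removes $Q_{i-1}$, so

$$\frac{\sigma_\circ(t)+(-1)^i\sigma_\circ(-t)}{2\lambda_i}=Q_i(t)+R_i(t)+T_i(t),$$

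where $R_i$ is a polynomial of degree at most $s_{i-2}<\sqrt n$ and $\|T_i\|_{C^{2n_i}[-1,1]}\le\eta_i$.

Let $P\in\Pi_n^d$ with $\|P\|_\infty=1$, and choose a nearest net point. For each term $h(\langle y,x\rangle)$ of its decomposition, evaluate the last identity at $t=b_h+\ell_h\langle y,x\rangle$, and add the results. We obtain an SNN $g_1$ with $2D_n^d$ neurons and a polynomial $R\in\Pi^d_{s_{i-2}}$ such that

$$\|P+R-g_1\|_{(n)}\le\tfrac23\,2^{-n}.$$

The polynomial $R$ may be very large, but its degree is low. By (∗), some SNN $g_2$ with at most $Cn^{d/2}\le Cn^{d-1}$ neurons satisfies $\|R-g_2\|_{(n)}\le2^{-n}/3$. All neurons of $g_1$ and $g_2$ satisfy $|w_j|+|b_j|\le1$, and $g=g_1-g_2$ satisfies (3.4). □

## References

[1] J.-G. Attali, Analytic regularity and approximation limits of coefficient-constrained shallow networks, arXiv:2601.04914, 2026.

[2] P. Bartlett, V. Maiorov, R. Meir, Almost linear VC-dimension bounds for piecewise polynomial networks, Neural Comput. 10 (1998) 2159–2173.

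[3] S. Basu, R. Pollack, M.-F. Roy, On the Betti numbers of sign conditions, Proc. Amer. Math. Soc. 133 (2005) 965–974.

[4] P. Bürgisser, F. Cucker, M. Lotz, The probability that a slightly perturbed numerical analysis problem is difficult, Math. Comput. 77 (2008) 1559–1583.

[5] F. Dai, Y. Xu, Approximation Theory and Harmonic Analysis on Spheres and Balls, Springer, New York, 2013.

[6] B. DasGupta, G. Schnitger, The power of approximating: a comparison of activation functions, Adv. Neural Inf. Process. Syst. 5 (1993) 615–622.

[7] R. DeVore, R. Howard, C. Micchelli, Optimal nonlinear approximation, Manuscripta Math. 63 (1989) 469–478.

[8] K.-J. Engel, R. Nagel, One-Parameter Semigroups for Linear Evolution Equations, Springer, New York, 2000.

[9] P. Geuchen, P. Salanevich, O. Schavemaker, F. Voigtlaender, On best approximation by multivariate ridge functions with applications to generalized translation networks, arXiv:2412.08453, 2024.

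[10] B. Hunt, T. Sauer, J. Yorke, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, Bull. Amer. Math. Soc. 27 (1992) 217–238.

[11] V. Kaloshin, B. Hunt, Stretched exponential estimates on growth of the number of periodic points for prevalent diffeomorphisms I, Ann. of Math. 165 (2007) 89–170.

[12] M. Karpinski, A. Macintyre, Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks, J. Comput. Syst. Sci. 54 (1997) 169–176.

[13] S. Lin, F. Cao, Simultaneous approximation by spherical neural networks, Neurocomputing 175 (2016) 348–354.

[14] S. Lin, F. Cao, Z. Xu, Essential rate for approximation by spherical neural networks, Neural Netw. 24 (2011) 752–758.

[15] A. Macintyre, E. Sontag, Finiteness results for sigmoidal "neural" networks, in: Proc. 25th ACM Symposium on Theory of Computing, 1993, pp. 325–334.

[16] V. Maiorov, On best approximation by ridge functions, J. Approx. Theory 99 (1999) 68–94.

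[17] V. Maiorov, R. Meir, On the near optimality of the stochastic approximation of smooth functions by neural networks, Adv. Comput. Math. 13 (2000) 79–103.

[18] V. Maiorov, A. Pinkus, Lower bounds for approximation by MLP neural networks, Neurocomputing 25 (1999) 81–91.

[19] T. Mao, J. Xu, Do neural networks really beat the curse of dimensionality? A bit-complexity view, arXiv:2608.01357, 2026.

[20] H. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions, Neural Comput. 8 (1996) 164–177.

[21] H. Mhaskar, F. Narcowich, J. Ward, Approximation properties of zonal function networks using scattered data on the sphere, Adv. Comput. Math. 11 (1999) 121–137.

[22] G. Petrova, P. Wojtaszczyk, Limitations on approximation by deep and shallow neural networks, J. Mach. Learn. Res. 24 (2023).

[23] H. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. 133 (1968) 167–178.

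[24] D. Yarotsky, Structure of universal formulas, Adv. Neural Inf. Process. Syst. 36 (2023), arXiv:2311.03910.
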